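# MEMORIZING MORE, SAMPLING BETTER: A MAJORITY LAW FOR OVERFITTED STUDENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A student that fits every label sampled from a weak teacher can still classify well, but what distribution does it sample from on new inputs? We answer this question in a signal–noise model with $K$ tokens, where a ReLU layer memorizes sample-specific noise under gradient descent on unregularized cross-entropy. With finitely many contexts and a high signal-to-noise ratio, the outcome obeys a *majority law*. If one token carries more than half of the teacher's strength-weighted probability in a context, the student emits it with probability tending to one. If every token carries less than half, the student settles at a nondegenerate distribution. For unit-strength features and teacher distribution $p$, this is the unique $\pi$ with $\pi_k(1-\pi_k)\propto p_k$. The law holds for any smooth backbone that scales with feature strength and keeps a nondegenerate tangent kernel on the contexts. It covers a two-layer ReLU convolutional network whose filters start with a large positive response to the features. We then show that overfitting can be benign *in log loss*. For a linear backbone, bounded features, and a linear-softmax teacher with probabilities at most $p_{\max}\le 1/10$, the training loss vanishes while the excess test cross-entropy is at most $4p_{\max}^2+o(1)$, over a stretched-exponentially long training window. Finally, on an explicit long-horizon task, the overfitted student beats a perfectly calibrated student at every sampling temperature by a superpolynomial factor.

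## 1 INTRODUCTION

Weak-to-strong generalization (W2S) is the ability of a student to outperform the teacher that labeled its data (Burns et al., 2024). Anonymous (2027) show that it can survive memorization. In their binary model, a ReLU student first learns a hard feature up to a saturation level governed by the ratio $R$ of correct to flipped feature strength. It then fits the flipped labels through input noise and keeps a constant fraction of that level. Memorization appears there as a harm that can be limited.

For a generative student, the whole output distribution matters. A student that minimizes the population cross-entropy reproduces its teacher's distribution, so it samples errors exactly as often as the teacher does. Experiments suggest that memorization changes this. Overfitting a small corpus can improve generation (Carlsson et al., 2025), and repeating a few reasoning traces can beat one pass over many, including with a weak teacher. Kopiczko et al. (2026) pose the explanation of this *repetition advantage* as an open problem. We therefore ask *which distribution a student samples from after it has memorized its teacher's samples*.

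We find that memorization acts as a majority vote. Once every training label is nearly fitted, the samples carry comparable gradient weights, however plausible their labels are. Each sample pushes its own token up and spreads an equal push downward over the other tokens. A token with more than half of the votes cannot be held back. Without such a token the pushes balance, and the shared logits converge although the training loss keeps falling. Binary models cannot show the second regime, since one of two labels always has at least half of the votes.

**Main contributions.**

- **The majority law.** For finitely many contexts, high signal-to-noise ratio, and a backbone satisfying Assumption 1, we determine the student's late-time distribution in every context with $R\neq1$. The threshold is $R=1$, and the limit below it does not depend on the backbone (Theorem 1).
- **Benign overfitting in log loss.** For a linear backbone, bounded features, and a teacher whose probabilities stay away from $0$ and below $1/2$, memorization replaces cross-entropy by a log-odds loss. For linear-softmax teachers with small probabilities, the interpolating student has nearly optimal test cross-entropy (Theorem 2).
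- **A provable repetition advantage.** On an explicit task, the overfitted student is reliable on routine steps and still explores at forks. No single temperature gives a calibrated student both properties (Theorem 3).

**Related work.** The closest work is Anonymous (2027), which builds on the overlap mechanism of Shin et al. (2025) and Oh et al. (2025). We take from it the ratio $R$ and the observation that memorization attenuates the updates of flipped samples. Our signal–noise decomposition follows that paper, Cao et al. (2022), and Kou et al. (2023). Multiclass results on benign overfitting concern classification error (Wang et al., 2021; Xu & Chen, 2025). Under squared loss, interpolators can estimate conditional means (Bartlett et al., 2020). We know of no earlier near-optimal test-loss guarantee for a network that fits noisy labels by unregularized cross-entropy.

Implicit-bias theory describes the direction in which weights diverge (Soudry et al., 2018; Lyu & Li, 2020). Shamir (2022) shows that noise coordinates turn binary margin maximization into squared-hinge minimization. Our finite limit is a bounded part of the weights, which a limiting direction does not determine. Our potential function adds the average memorized logit to the negative of Lyu and Li's smoothed margin.

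Several objects below are known from other settings. The threshold $1/2$ governs the consistency of the Crammer–Singer loss (Zhang, 2004; Liu, 2007). The log-odds loss is the decoupled contrastive loss of Yeh et al. (2022). The relation between $\pi$ and $p$ is that of maximum-entropy sampling of two items (Chen et al., 1994). Zhang et al. (2024) show that low-temperature sampling lets a model surpass its teachers, and Li et al. (2026) argue empirically that overfitting differs from a change of temperature.

## 2 PROBLEM SETUP

**Notation.** We write $\mathrm{sm}$ for softmax, $e_k$ for the $k$-th basis vector, and $\phi(u)=\max(u,0)$. An overline denotes an average over training samples, and $\mathrm{Var}$ is the corresponding variance. Limits are as $d\to\infty$. The positive constants $\kappa,C$ may change from line to line. They depend only on $K$, the law of $(x,y)$, and the constants in Assumption 1.

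**Data and weak supervision.**

**Definition 1 (Data distribution).** An input consists of a signal patch $x$ and an independent noise patch $\xi\sim\mathcal N(0,\sigma_p^2I_d)$. The signal is drawn from a fixed distribution on the unit ball of $\mathbb R^r$. The teacher samples a token $y\in[K]$ from a fixed law $p(\cdot\mid x)$, independently of $\xi$.

**Definition 2 (Finite-context model).** The signal is $x=\alpha\nu_s$, where $\nu_1,\dots,\nu_S$ are unit vectors, not necessarily orthogonal. The pair $(s,\alpha)$ takes finitely many values, with strength $\alpha\in(0,1]$, and every $p(k\mid x)$ is positive. For context $s$, define

$$P_{s,k}=\mathbb E[\alpha\mathbf 1\{y=k\}\mid s],\qquad R_s=\max_k\frac{P_{s,k}}{\sum_{l\ne k}P_{s,l}}.$$

When $K=2$ and the favored label is correct, $R_s$ is the population form of the ratio in Anonymous (2027).

**Student model.** The student adds a *backbone* $f_\theta:\mathbb R^r\to\mathbb R^K$ and a ReLU *memory*:

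$$F(x,\xi)=f_\theta(x)+U(\xi),\qquad U_k(\xi)=\frac1m\sum_{j=1}^m\phi(\langle w_{k,j},\xi\rangle).$$

The memory can raise a logit but cannot make a negative contribution. Geva et al. (2022) report that transformer feed-forward layers also work mainly by promoting tokens.

**Training and evaluation.** We draw $n$ independent samples and initialize $w_{k,j}\sim\mathcal N(0,\sigma_0^2I_d)$ independently. We run $T$ steps of full-batch gradient descent on the mean cross-entropy, with step size $\eta$ for $\theta$ and $m\eta$ for each $w_{k,j}$. On a fresh input with signal $x$, the student samples from

$$\pi_t(\cdot\mid x)=\mathbb E_\xi\,\mathrm{sm}\big(F^{(t)}(x,\xi)\big).$$

**Assumption 1 (Backbone).** There are constants $G,\lambda>0$ such that the following hold along the polygonal path through the iterates.

1. For every signal $x$, the initial logits and the Jacobian $\partial_\theta f_\theta(x)$ have norm at most $G$, and the Jacobian is $G$-Lipschitz in $\theta$.
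2. In the finite-context model, $f_\theta(\alpha\nu_s)=\alpha f_\theta(\nu_s)$ identically in $\theta$, and the Jacobian $\mathcal J$ of $(f_\theta(\nu_s))_{s\le S}$ satisfies $\mathcal J\mathcal J^\top\succeq\lambda I$.

The kernel $\mathcal J\mathcal J^\top$ may change during training. The *linear backbone* $f_\Theta(x)=\Theta x$, started at zero, satisfies the first condition. It satisfies the second whenever the $\nu_s$ are linearly independent.

## 3 MAIN RESULTS

**Parameter conditions.** Let $\gamma=\sigma_p^2d/(2n)$ be the inverse signal-to-noise ratio. We measure time by $\tau=\gamma\eta t$ and assume $\tau_{\max}:=\gamma\eta T\ge1$. Put

$$\omega=\sigma_0\sigma_p\sqrt d,\qquad B=\log d\,\log(2+\tau_{\max}),\qquad \delta=\omega\log d+\frac{nB\log d}{\omega\sqrt d}+\sqrt{\frac{\log d}{m}}+\eta .$$

Throughout, we assume:

1. **Sample size and width.** $n\to\infty$ and $n,m\le\mathrm{poly}(d)$.
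2. **Signal-to-noise ratio.** $\gamma\le1$.
3. **Small interference, initialization, and steps.** $\delta^2B^3/\gamma\to0$.

For example, take $n=d^{1/10}$, $m=d^{1/5}$, $\omega=\eta=d^{-1/10}$, $\gamma=1/\log d$, and $\tau_{\max}=\exp(d^{1/20})$.

**Reduced dynamics.** Define the *log-odds loss*

$$h_y(f)=\log\sum_{k\ne y}e^{f_k-f_y}=\log\frac{1-\mathrm{sm}(f)_y}{\mathrm{sm}(f)_y}.$$

Interpolate the iterates linearly to get $\theta(\tau)$, and let $h_i=h_{y_i}(f_{\theta(\tau)}(x_i))$. Define $c_i(\tau)$ by $c_i(0)=0$ and

$$\dot c_i=g_i:=\frac1{1+e^{c_i-h_i}},\qquad \ell_i:=\log(1+e^{h_i-c_i}),\qquad L:=\bar\ell. \tag{1}$$

Thus $\ell_i$ is the cross-entropy of the logits $f_\theta(x_i)+c_ie_{y_i}$, and $g_i=1-e^{-\ell_i}$. Let $\tau_\star$ be the last time in $[0,\tau_{\max}]$ at which $\max_ic_i\le B$. Our proofs show that $\tau_\star=\tau_{\max}$.

**Lemma 1 (Reduction).** *Under Assumption 1(1), with probability $1-o(1)$, the following hold on $[0,\tau_\star]$.*

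*(a) On training samples, $\|U^{(t)}(\xi_i)-c_ie_{y_i}\|_\infty\le C\delta B$.*

*(b) On fresh noise, $\mathbb E_\xi\exp(2\|U^{(t)}(\xi)\|_\infty)\le1+C\delta$.*

*(c) For almost every $\tau$, we have $\|\dot\theta\|\le C\bar g/\gamma$ and*

$$-\dot L\ \ge\ \overline{g^2}+\frac1{2\gamma}\|\nabla_\theta L\|^2-\zeta\,\bar g^2,\qquad \zeta:=C\delta^2B^2/\gamma=o(1/B). \tag{2}$$

### 3.1 The Majority Law

For a context $s$, let $H_s(f)=\mathbb E[h_y(\alpha f)\mid s]$. We identify logit vectors that differ by a constant.

**Theorem 1 (Majority law).** *Consider the finite-context model under Assumption 1, with $\gamma\to0$. With probability $1-o(1)$, the following hold for all contexts and strengths, and for all steps with $1\le\tau\le\tau_{\max}$.*

*(a) **Interpolation.** The student gives every training label probability at least $1-C/\tau$.*

*(b) **Majority.** If $R_s>1$ and $k_s$ maximizes $P_{s,k}$, then*

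$$\pi_t(k_s\mid\alpha\nu_s)\ge1-C\tau^{-\kappa}.$$

*(c) **No majority.** If $R_s<1$, then $H_s$ has a unique minimizer $f_s^\circ$, and*

$$\|\pi_t(\cdot\mid\alpha\nu_s)-\mathrm{sm}(\alpha f_s^\circ)\|_1\le C\tau^{-\kappa}+o(1).$$

*Before memorization, when $\tau\to0$ and $\tau/\gamma\to\infty$, the backbone's logits instead approach the cross-entropy minimizer. If $\alpha\equiv1$, then $\pi_t=p+o(1)$ at these times.*

The early limit is the analogue of the saturation point of Anonymous (2027). Parts (b) and (c) identify where memorization takes the student from there. Contexts of both kinds may share one backbone. At unit strength, the limit has a closed form.

**Lemma 2 (The memorization map).** *Suppose $0<p_k<1/2$ for all $k$. The minimizer of $\sum_yp_yh_y(f)$ has softmax $\pi=\Pi(p)$, the unique positive probability vector with*

$$p_k=\frac{\pi_k(1-\pi_k)}{1-\|\pi\|_2^2}\qquad\text{for all }k. \tag{3}$$

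*The map $\Pi$ preserves the ranking of tokens. If $p_1\ge p_2\ge\cdots$, then $\pi_1\ge p_1(1+p_1-p_2)$.*

Equation (3) says that if we draw two tokens from the student and condition on their being different, the first is distributed as the teacher's token. For example,

$$\Pi(0.4,0.3,0.3)=(\tfrac12,\tfrac14,\tfrac14),\qquad \Pi(0.48,0.26,0.26)=(\tfrac67,\tfrac1{14},\tfrac1{14}).$$

So if the correct token is the teacher's unique mode, the student *samples* it more often than the teacher does. A wrong mode is amplified in the same way.

### 3.2 Benign Overfitting in Log Loss

In a majority context, Theorem 1(b) makes the test cross-entropy grow at least like $\log\tau$. Without a majority, it stays bounded. The next result allows continuous, overlapping features, so a test signal need never occur in training. Let $H(\Theta)=\mathbb E\,h_y(\Theta x)$.

**Theorem 2 (Benign overfitting in log loss).** *Use the linear backbone. Suppose $\mathbb E[xx^\top]\succ0$ and $p_0\le p(k\mid x)\le\frac12-p_0$ for all $k,x$ and a constant $p_0>0$. With probability $1-o(1)$, for all steps with $1\le\tau\le\tau_{\max}$, every training label has probability at least $1-C/\tau$, and*

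$$\|\Theta^{(t)}\|\le C,\qquad H(\Theta^{(t)})\le\min H+C\tau^{-\kappa}+o(1).$$

*If moreover $p(\cdot\mid x)=\mathrm{sm}(\Theta^*x)$ and $p(k\mid x)\le p_{\max}\le1/10$ for all $k,x$, then*

$$\mathbb E\big[-\log\mathrm{sm}(F^{(t)}(x,\xi))_y\big]\le\mathbb E\big[-\log p(y\mid x)\big]+4p_{\max}^2+C\tau^{-\kappa}+o(1).$$

The student is nearly certain of every training label, although each had probability at most $1/10$ under the teacher. On new inputs it is asymptotically within $0.04$ nats of the best possible predictor.

Both theorems apply to a $K$-class version of the usual shared-filter network.

**Proposition 1 (Two-layer ReLU convolutional network).** *Embed $x$ and $\xi$ in the two orthogonal blocks of $\mathbb R^{r+d}$, and let*

$$F_k=\frac1m\sum_j\big[\phi(\langle w_{k,j},x\rangle)+\phi(\langle w_{k,j},\xi\rangle)\big].$$

*Suppose some $u$ satisfies $\langle u,x\rangle\ge1$ for every signal $x$. Initialize the feature block of every filter at $\Lambda u$ with $\Lambda\ge B/\gamma$, initialize the noise block as above, and use step size $m\eta$. Then Theorem 2 holds for this network, with the rows of $\Theta$ denoting the displacements of the feature blocks. So does Theorem 1, if the $\nu_s$ are linearly independent.*

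### 3.3 Repetition Beats Calibration at Every Temperature

Take $K=3$ and two equally likely contexts of unit strength.

- In the *routine* context, the correct token is $1$ and the teacher's distribution is $(0.6,0.3,0.1)$.
- In the *fork* context, the correct token is $3$ and the teacher's distribution is $(0.4,0.4,0.2)$.

A solution consists of $N$ routine steps and $M$ forks, each with a fresh noise patch. It succeeds if every token is correct.

The *calibrated student* minimizes the population cross-entropy, as it could with unlimited fresh data, so its distribution is $p$. At inverse temperature $\beta$, it samples token $k$ with probability proportional to $p_k^\beta$.

**Theorem 3 (Repetition advantage).** *Let $N\ge M\ge1$. For every $\beta\in[0,\infty]$, the calibrated student succeeds with probability at most $(M/(eN))^M$. Under the conditions of Theorem 1, with probability $1-o(1)$ over training, the overfitted student succeeds with probability at least $\frac12\,8^{-M}$ at every step with $CN^{1/\kappa}\le\tau\le\tau_{\max}$.*

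For fixed $M$, the overfitted student's success probability is bounded below independently of $N$. For $M=\lceil\log N\rceil$, it needs polynomially many attempts, while the calibrated student needs $N^{(1-o(1))\log N}$. The training set need not grow with $N$.

## 4 CONCLUSION

In this model, memorizing a teacher's samples has a definite effect on new inputs. It makes the student deterministic where the teacher has a strength-weighted majority, and it leads to the minimizer of the log-odds loss where every token has less than half. This gives both interpolation with nearly optimal test loss and a mechanism by which repeated data can beat fresh data.

## A LIMITATIONS

The threshold $1/2$ relies on a memory that only promotes tokens. We do not expect it to persist if the memory can also suppress them. For nonlinear backbones, Assumption 1 is a hypothesis on the trajectory that we do not verify. Proposition 1 uses a positive initial response to keep neurons active on the features, so it does not cover the small feature initialization of Anonymous (2027).

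We keep $K$ and $r$ fixed, leave $R_s=1$ open, and make no claim beyond $\tau_{\max}$. Theorem 3 compares against a single temperature. A decoder that tests each context for a majority could imitate the overfitted student. We report no experiments, and we do not claim that this mechanism accounts for the repetition advantage in large language models.

## B FULL PROOF

### B.1 A Common Good Event

Write $z_{kji}=\langle w^{(0)}_{k,j},\xi_i\rangle$. Gaussian and chi-square tail bounds, the Dvoretzky–Kiefer–Wolfowitz inequality, and union bounds give the following with probability $1-o(1)$, for all indices.

- **(G1)** $\|\xi_i\|^2=\sigma_p^2d\,(1+O(\sqrt{\log d/d}))$, and $|\langle\xi_i,\xi_l\rangle|\le C\sigma_p^2\sqrt d\log d$ for $i\ne l$.
- **(G2)** $\|w^{(0)}_{k,j}\|\le2\sigma_0\sqrt d$ and $|z_{kji}|\le C\omega\log d$.
- **(G3)** The empirical distribution function of $(z_{kji}/(\sigma_0\|\xi_i\|))_{j\le m}$ is uniformly within $C\sqrt{\log d/m}$ of the standard normal one.

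We work on this event. The parameter conditions imply $\omega\le1$ and $\delta B=o(1)$ for large $d$.

### B.2 Signal–Noise Decomposition: Proof of Lemma 1

Let $\hat\pi_i^{(t)}$ be the network's softmax on sample $i$. Put

$$\hat g_i^{(t)}=1-\hat\pi^{(t)}_{i,y_i},\qquad \hat c_i^{(t)}=\gamma\eta\sum_{v<t}\hat g_i^{(v)}.$$

Summing the updates gives $w^{(t)}_{k,j}=w^{(0)}_{k,j}+\sum_i\rho_{kji}\,\xi_i/\|\xi_i\|^2$, where

$$\rho_{kji}=\frac{\eta\|\xi_i\|^2}{n}\sum_{v<t}\big(\mathbf 1\{k=y_i\}-\hat\pi^{(v)}_{i,k}\big)\mathbf 1\{\langle w^{(v)}_{k,j},\xi_i\rangle>0\}.$$

The prefactor is $2\gamma\eta(1+O(\delta))$, so $|\rho_{kji}|\le3\hat c_i^{(t)}$.

We argue by induction over steps in $[0,\tau_\star]$, with the hypothesis $\hat c_i^{(t)}\le2B$ for all $i$. Since $\hat c_i$ is nondecreasing, (G1) gives, at all steps so far,

$$\langle w_{k,j},\xi_i\rangle=z_{kji}+\rho_{kji}+X_{kji},\qquad |X_{kji}|\le\frac{CnB\log d}{\sqrt d}\le C_1\delta\omega .$$

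**Other tokens.** If $k\ne y_i$, then $\rho_{kji}\le0$. Hence $0\le U_k(\xi_i)\le C\delta$.

**The training token.** If $k=y_i$, then $\rho_{kji}\ge0$, so the neuron's output is $\rho_{kji}+O(\delta)$. A neuron with $z_{kji}>C_1\delta\omega$ is always active on $\xi_i$. A neuron with $z_{kji}<-C_1\delta\omega$ never becomes active, because its coefficient stays zero. By (G3), each group is a fraction $\frac12-O(\delta)$ of the neurons. Combining the two cases,

$$\|U^{(t)}(\xi_i)-\hat c_i^{(t)}e_{y_i}\|_\infty\le C\delta B. \tag{4}$$

**Comparison with (1).** Interpolate $\hat c_i$ linearly. During one step, $\theta$, $h_i$, and $\hat c_i$ change by $O(\eta)$. Thus (4) gives

$$\frac{d\hat c_i}{d\tau}=\frac1{1+e^{\hat c_i-h_i+\epsilon_i}},\qquad|\epsilon_i|\le C_2\delta B.$$

Whenever $\hat c_i-c_i>C_2\delta B$, this difference decreases. Whenever $\hat c_i-c_i<-C_2\delta B$, it increases. So $|\hat c_i-c_i|\le C_2\delta B$ through the next step. This closes the induction and proves (a).

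**Fresh noise.** We have $\sigma_p\|w_{k,j}^{(t)}\|\le C(\omega+nB/\sqrt d)\le C\delta$. Bound $\|U\|_\infty$ by $\sum_kU_k$ and apply Jensen's inequality over the $mK$ neurons. This bounds the expectation in (b) by $\mathbb E\,e^{2KC\delta|Z|}=1+O(\delta)$, where $Z$ is standard normal.

**Dissipation.** Within a step, the network's logits differ from $f_{\theta(\tau)}(x_i)+c_ie_{y_i}$ by $O(\delta B)$. Each probability of a token other than $y_i$ therefore differs by a factor $1+O(\delta B)$. So the two residual vectors differ by $O(\delta Bg_i)$, while the Jacobians differ by $O(\eta)$. Hence

$$\dot\theta=-\gamma^{-1}(\nabla_\theta L+\epsilon),\qquad\|\epsilon\|\le C\delta B\bar g,\qquad\|\nabla_\theta L\|\le C\bar g.$$

Finally, $-\dot L=\overline{g^2}+\gamma^{-1}\langle\nabla_\theta L,\nabla_\theta L+\epsilon\rangle$. Young's inequality gives (2). ∎

By part (b) and Jensen's inequality, $\mathbb E_\xi\|U(\xi)\|_\infty\le C\delta$ and

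$$\pi_t(k\mid x)=(1+O(\delta))\,\mathrm{sm}(f_\theta(x))_k. \tag{5}$$

### B.3 Bounds Used Throughout the Proof

**Geometry of the log-odds loss.** Consider any law of $(\alpha,y)$, and put $P_k=\mathbb E[\alpha\mathbf 1\{y=k\}]$ and $P=\sum_kP_k$. Let $f_k$ be the largest coordinate of $f$, let $f'$ be the second largest, and put $D=f_k-f'$. Then

$$\mathbb E\,h_y(\alpha f)\ \ge\ \mathbb E\max_{l\ne y}\alpha(f_l-f_y)\ =\ (P-2P_k)D+\sum_{l\ne k}P_l(f'-f_l). \tag{6}$$

If $0<P_l<P/2$ for all $l$, the right side is at least $\kappa(\max f-\min f)$. This case forces $K\ge3$.

The Hessian form of $h_y$ in direction $v$ is the variance of $v_l$ under a positive distribution on $[K]\setminus\{y\}$. For $K\ge3$, it vanishes for every $y$ only when $v$ is constant. So in the case above, $\mathbb E\,h_y(\alpha f)$ is coercive and strongly convex on bounded sets, modulo constants.

**The potential.** Let $\psi(u)=\log(e^u-1)$. This function is increasing and concave, and $\psi(\ell_i)=h_i-c_i$. Put $A=1-e^{-L}=1/\psi'(L)$. Jensen's inequality gives

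$$\bar g\le A\le L,\qquad \bar h\le\bar c+\psi(L). \tag{7}$$

**Lemma B1.** *Let $\ell_i\in(0,C]$ be arbitrary, with $g_i=1-e^{-\ell_i}$, $L=\bar\ell$, and $A=1-e^{-L}$. Then $g_i\asymp\ell_i$, and*

$$\psi(L)-\overline{\psi(\ell)}\le\frac{C\,\mathrm{Var}(g)}{\min_i\ell_i^2}. \tag{8}$$

*If $L$ is below a small enough constant, then also*

$$\bar g-\frac{\overline{g^2}}{A}\le-\frac{\mathrm{Var}(g)}{2A}. \tag{9}$$

*Proof.* The map $\ell\mapsto1-e^{-\ell}$ is bi-Lipschitz on $[0,C]$, so $\mathrm{Var}(\ell)\le C\,\mathrm{Var}(g)$. Taylor's theorem and $|\psi''(u)|\le u^{-2}$ give (8). Taylor's theorem also gives

$$A-\bar g=\overline{e^{-\ell}}-e^{-L}\le\tfrac12\mathrm{Var}(\ell).$$

Therefore $\bar gA-\overline{g^2}=\bar g(A-\bar g)-\mathrm{Var}(g)\le-(1-CL)\mathrm{Var}(g)$, which proves (9). ∎

### B.4 Proof of Theorem 1

With probability $1-o(1)$, the empirical frequencies of the triples $(s,\alpha,y)$ are within $o(1)$ of their positive limits. Samples with the same triple have the same $c_i$ and $\ell_i$. So any nonnegative quantity determined by the triple is at most $C$ times its average. We regard $L$ as a function of $c$ and $f=(f_\theta(\nu_s))_s$.

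**Step 1: Fitting the labels.** By (2) and Assumption 1,

$$-\dot L\ge\tfrac12\bar g^2+\frac{\lambda}{2\gamma}\|\nabla_fL\|^2. \tag{10}$$

Thus $L\le L(0)\le C$, every $\ell_i$ is bounded, and $\bar g\asymp L$. It follows that $\dot L\le-\kappa L^2$, and so

$$g_i\le CL\le\frac C{1+\tau},\qquad c_i\le C\log(1+\tau).$$

The last bound is below $B$ for large $d$, so $\tau_\star=\tau_{\max}$. Part (a) follows from Lemma 1(a).

**Step 2: An error bound uniform in the memory.** Let $V(c)=\min_fL(f,c)$. Every token occurs in every context, so $L(\cdot,c)$ is coercive and has a positive definite Hessian modulo constants. Its minimizer $f^*$ is therefore unique and smooth in $c$. A star marks quantities evaluated at $f^*$. We claim that

$$Z:=L-V\le C\|\nabla_fL\|. \tag{11}$$

Since $L$ is a sum over contexts, it suffices to treat one context. Let $\pi^i=\mathrm{sm}(\alpha_if+c_ie_{y_i})$. For each sample $i$ and each $k\ne y_i$, place flow $\alpha_i\pi^i_k/n$ on an edge from $y_i$ to $k$. The net inflow at $k$ is $\partial L/\partial f_k$.

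Decompose this flow into cycles and simple paths. The paths have total value $\frac12\|\nabla_fL\|_1$, and each has fewer than $K$ edges. Delete them, returning the deleted probability of sample $i$ to its own label. This produces probability vectors $q^i$ with $q^i_k\le\pi^i_k$ for $k\ne y_i$, and

$$\sum_i\alpha_i(q^i-e_{y_i})=0,\qquad\frac1n\sum_i(q^i_{y_i}-\pi^i_{y_i})\le C\|\nabla_fL\|.$$

For every $v$, the Gibbs variational inequality gives

$$\ell_i(f+v)-\ell_i(f)=\log\sum_k\pi^i_ke^{\alpha_i(v_k-v_{y_i})}\ge\alpha_i\langle q^i-e_{y_i},v\rangle-\mathrm{KL}(q^i\|\pi^i).$$

The linear terms cancel when we sum over $i$. Moreover,

$$\mathrm{KL}(q^i\|\pi^i)\le q^i_{y_i}\log\frac{q^i_{y_i}}{\pi^i_{y_i}}\le\frac{q^i_{y_i}-\pi^i_{y_i}}{\pi^i_{y_i}},$$

and $\pi^i_{y_i}=e^{-\ell_i}\ge\kappa$. Taking $v=f^*-f$ proves (11).

**Step 3: The backbone tracks the minimizer.** The envelope theorem gives $\dot V=-\overline{gg^*}$. Also $g_i^*\le CV\le C/(1+\tau)$. By (10) and (11),

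$$\dot Z\le-\frac\kappa\gamma Z^2+\frac C{(1+\tau)^2}.$$

For a large constant $C'$, the right side of the next display is a supersolution that starts above $Z(0)$. Hence

$$Z(\tau)\le C'\Big(\frac{\sqrt\gamma}{1+\tau}+\frac\gamma{\gamma+\tau}\Big). \tag{12}$$

If $\tau\to0$ and $\tau/\gamma\to\infty$, then $Z\to0$ and $c_i\le\tau\to0$. The logits then minimize the empirical cross-entropy up to $o(1)$. Strict convexity, convergence of the frequencies, and (5) give the theorem's last assertion.

For $\tau\ge1$, (12) gives $Z\le C\sqrt\gamma/\tau$. Since $\nabla_fL(f^*,c)=0$, the excess $Z$ equals the average of $\mathrm{KL}(\pi^{*i}\|\pi^i)$. Each divergence is at least $(\sqrt{g_i}-\sqrt{g_i^*})^2$. Thus, with $\varepsilon=\gamma^{1/4}$,

$$|g_i-g_i^*|\le C\varepsilon/\tau. \tag{13}$$

**Step 4: A potential for each context.** From now on, fix a context. Averages, $L$, $V$, and $P_k$ refer to its training samples only. Let $\widehat H(f)=\overline{h_y(\alpha f)}$.

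By (13), $\dot V\ge-CV(V+\varepsilon/\tau)$. So $Y=1/V$ satisfies $\dot Y\le C+Y/(2\tau)$ for small $\varepsilon$. We have $V(1)\ge\kappa$, because $c_i(1)\le1$ and $h_y+h_{y'}\ge0$ whenever $y\ne y'$. Hence $Y\le C\tau$. Together with Steps 1 and 3, this gives

$$V\asymp1/\tau,\qquad V\le L\le(1+C\sqrt\gamma)V\qquad(\tau\ge1).$$

Define $J=\bar c+\psi(V)$. By (7) and the last display,

$$\widehat H(f^*)\le J,\qquad\widehat H(f)\le J+C\sqrt\gamma, \tag{14}$$

where $f$ is the backbone's actual logit vector. Put $\mathcal V=\mathrm{Var}(g^*)/V^2$. Use (13) to replace $g$ by $g^*$, and apply (9) to $\ell^*$. For $\tau$ beyond a constant $\tau_0$, this gives

$$\dot J=\bar g-\frac{\overline{gg^*}}{1-e^{-V}}\le\frac{-\kappa\mathcal V+C\varepsilon}\tau. \tag{15}$$

Also $J(\tau_0)\le\tau_0+C$. Stationarity at $f^*$ reads $\overline{g^*\nabla h}=0$. Therefore $\overline{g^*}\,\nabla\widehat H(f^*)=\overline{(\overline{g^*}-g^*)\nabla h}$. The gradients $\nabla h_i$ are bounded, so

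$$\|\nabla\widehat H(f^*)\|^2\le C\mathcal V. \tag{16}$$

**Step 5: Majority.** Suppose $R_s>1$, so that $2P_{k_s}-P\ge\kappa$. The derivative of $h_y(\alpha f)$ in $f_{k_s}$ is $-\alpha$ if $y=k_s$, and at most $\alpha$ otherwise. Thus $\partial_{k_s}\widehat H\le-\kappa$ everywhere.

By (16), $\mathcal V\ge\kappa$. For small $\varepsilon$, (14) and (15) then give $\widehat H(f)\le C-\kappa\log\tau$. Once this bound is negative, (6) forces the top coordinate of $f$ to be $k_s$, with gap $D\ge\kappa\log\tau-C$. The other tokens have total softmax probability at most $Ke^{-\alpha D}$. Equation (5) proves (b), after enlarging $C$ to cover bounded $\tau$.

**Step 6: No majority.** Suppose $R_s<1$. By Section B.3, $\widehat H$ is nonnegative, coercive, and strongly convex on bounded sets, with uniform constants. Choose a constant $C_1\ge J(\tau_0)+1$, and consider times $\tau\ge\tau_0$ at which $J\le C_1$.

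At such times $f^*$ is bounded by (14), and

$$\psi(V)-\overline{\psi(\ell^*)}=J-\widehat H(f^*)\le C_1.$$

On bounded ranges, $\psi(u)=\log u+O(1)$. So the average of $\log(V/\ell_i^*)$ is at most $C$. Each term is at least $-C$, and each triple has frequency at least $\kappa$. Consequently $\ell_i^*\ge\kappa V$ for all $i$.

Now (8) gives $J-\widehat H(f^*)\le C\mathcal V$. Strong convexity and (16) give $\widehat H(f^*)-\min\widehat H\le C\mathcal V$. Substituting in (15),

$$\dot J\le\frac{-\kappa(J-\min\widehat H)+C\varepsilon}\tau.$$

Since $\min\widehat H\le J(\tau_0)\le C_1-1$, this derivative is negative at $J=C_1$ for small $\varepsilon$. So $J\le C_1$ persists, and integration gives $J-\min\widehat H\le C(\tau^{-\kappa}+\varepsilon)$.

By (14) and strong convexity, $f$ is within $C(\tau^{-\kappa}+\gamma^{1/8})$ of the minimizer of $\widehat H$. That minimizer tends to $f_s^\circ$ as the frequencies converge. Equation (5) proves (c). ∎

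### B.5 Proof of Lemma 2

Section B.3 gives a unique minimizer. In terms of its softmax, stationarity reads

$$p_k=\sum_{y\ne k}\frac{p_y\pi_k}{1-\pi_y}.$$

Add $p_k\pi_k/(1-\pi_k)$ to both sides. This gives $p_k=\pi_k(1-\pi_k)\sum_yp_y/(1-\pi_y)$, which is (3) after normalization. Conversely, substitution shows that any positive solution of (3) is stationary.

The difference $p_k-p_l$ is a positive multiple of $(\pi_k-\pi_l)(1-\pi_k-\pi_l)$. Since $K\ge3$, rankings are preserved. Next,

$$\frac{\pi_1}{p_1}=1+\frac{\sum_{k\ne1}\pi_k(\pi_1-\pi_k)}{1-\pi_1}\ge1+\pi_1-\pi_2.$$

In particular, $\pi_1\ge p_1$. Equation (3) also gives $\pi_2/\pi_1\le p_2/p_1$. Hence $\pi_1-\pi_2\ge p_1-p_2$. ∎

### B.6 Proof of Theorem 2

Residuals sum to zero, so the iterates stay in the space $\{\Theta:\mathbf 1^\top\Theta=0\}$. We work in this space. Let $\widehat H$ be the empirical version of $H$.

Applying (6) at each $x$ gives

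$$\mathbb E\max_{l\ne y}\big((\Theta x)_l-(\Theta x)_y\big)\ge\kappa\|\Theta\|.$$

The integrand is positively homogeneous and Lipschitz in $\Theta$. By the uniform law of large numbers on the unit sphere, with probability $1-o(1)$ we have

$$\widehat H(\Theta)\ge\kappa\|\Theta\|\quad\text{for all }\Theta. \tag{17}$$

On each bounded set, $\widehat H$ converges uniformly to $H$. Its Hessian there is bounded below by a constant times the empirical average of the variance of $(\Theta'x)_l$ under uniform $l\ne y$, where $\Theta'$ is the direction. This quadratic form converges to a positive definite one. So $\widehat H$ is strongly convex on bounded sets, with uniform constants.

Put $J=\bar c+\psi(L)$. By (7), $J\ge\widehat H(\Theta)$.

**Step 1: The loss decays.** By (2), $-\dot L\ge\frac12\overline{g^2}$. Hence $L\le\log K$, and Cauchy–Schwarz gives $\bar c\le\sqrt{2\tau\log K}$. By (17), $\|\Theta\|\le C\sqrt{1+\tau}$. Thus $1+\ell_i\le b:=C\sqrt{1+\tau}$ for every $i$.

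The inequality $\ell e^{-\ell}\le1-e^{-\ell}$ gives $\ell_i-g_i\le\ell_ig_i\le(1+\ell_i)g_i^2$. Averaging,

$$A\le L\le\bar g+b\,\overline{g^2}. \tag{18}$$

So $\overline{g^2}\ge\min\{L^2/4,\,L/(2b)\}$, and $Y=1/L$ satisfies $\dot Y\ge\min\{1/8,\,Y/(4b)\}$. Once $4b\le1+\tau$, the function $\kappa(1+\tau)$ is a subsolution for small $\kappa$. Before that time, $Y\ge1/\log K$. Therefore $L\le C/(1+\tau)$.

**Step 2: The shared logits stay bounded.** Multiplying (18) by $\bar g$ gives $\bar gA\le(1+b\bar g)\overline{g^2}$. Hence $\overline{g^2}/A\ge\bar g-b\bar g^2$, and (2) yields

$$\dot J=\bar g+\frac{\dot L}A\le\zeta\bar g+b\bar g^2.$$

The first term integrates to at most $\zeta B=o(1)$. The second is at most $C(1+\tau)^{-3/2}$. So $J\le C$, and (17) gives $\|\Theta\|\le C$.

Now $|h_i|\le C$ and $c_i\ge0$, so

$$\frac d{d\tau}e^{c_i}=\frac{e^{h_i}}{1+e^{h_i-c_i}}\in[1/C,C].$$

It follows that $e^{c_i}\asymp1+\tau$ and $g_i\asymp\ell_i\asymp1/(1+\tau)$ for every sample. This proves $\tau_\star=\tau_{\max}$ and, with Lemma 1(a), the interpolation claim.

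**Step 3: Convergence.** Put $\mathcal V=(\mathrm{Var}(g)+\|\nabla_\Theta L\|^2)/L^2$. For $\tau$ beyond a constant, (2), (9), and $\gamma\le1$ give

$$\dot J\le\frac{-\kappa\mathcal V+C\zeta}\tau.$$

By (8), $J-\widehat H\le C\mathcal V$. The identity $\bar g\,\nabla\widehat H=\nabla_\Theta L+\overline{(\bar g-g)\nabla h}$ gives $\|\nabla\widehat H\|^2\le C\mathcal V$. Strong convexity then yields $J-\min\widehat H\le C\mathcal V$. Integrating,

$$\widehat H(\Theta)\le J\le\min\widehat H+C\tau^{-\kappa}+C\zeta.$$

Uniform convergence gives the stated bound on $H$.

**Step 4: From log-odds to log loss.** Fix $x$. Let $p=p(\cdot\mid x)$, $\pi=\mathrm{sm}(\Theta x)$, $\mathsf K=\mathrm{KL}(p\|\pi)$, and $a_k=\log\frac{1-p_k}{1-\pi_k}$. The expected log-odds loss of $\pi$ minus that of $p$ equals $\mathsf K-\sum_kp_ka_k$. Only indices with $\pi_k>p_k$ have $a_k>0$.

- If $p_k<\pi_k\le1/2$, then $a_k\le2(\pi_k-p_k)$. By Pinsker's inequality, these terms sum to at most $\sqrt{2\mathsf K}$.
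- At most one index has $\pi_k>1/2$. If it exists, Pinsker's inequality gives $\mathsf K\ge0.32$. Data processing gives $\mathsf K\ge(1-p_k)a_k+p_k\log p_k\ge0.9a_k-0.24$. Hence $a_k\le2\mathsf K$.

Therefore

$$\sum_kp_ka_k\le p_{\max}\sqrt{2\mathsf K}+2p_{\max}\mathsf K\le\tfrac12\mathsf K+2p_{\max}^2.$$

Averaging over $x$ gives $\mathbb E\,\mathsf K\le4p_{\max}^2+2\big(H(\Theta)-H(\Theta^*)\big)$. Step 3 bounds the last term by $C\tau^{-\kappa}+o(1)$. Fresh noise changes the test loss by at most $2\mathbb E\|U\|_\infty=o(1)$. ∎

### B.7 Proof of Proposition 1

The feature and noise blocks receive separate updates. While all filters are active on all signals, the feature blocks of class $k$ equal $\Lambda u+\Theta_k$, where $\Theta$ follows the linear-backbone update with step size $\eta$. The term $\Lambda\langle u,x\rangle$ is common to all logits and cancels in softmax.

Along the linear-backbone trajectory, Lemma 1(c) and the bounds on $c_i$ proved above give

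$$\|\Theta\|\le C\bar c/\gamma\le C\log(2+\tau_{\max})/\gamma<\Lambda$$

for large $d$. So $\langle\Lambda u+\Theta_k,x\rangle>0$ for every signal $x$. By induction, the two trajectories coincide through step $T$. ∎

### B.8 Proof of Theorem 3

For the calibrated student, put $v=2^{-\beta}\in[0,1]$. A routine step is correct with probability at most $1/(1+v)\le e^{-v/2}$. A fork is correct with probability $v/(2+v)\le v/2$. The success probability is therefore at most

$$(v/2)^Me^{-Nv/2}\le\big(M/(eN)\big)^M.$$

For the overfitted student, the routine context has $R=3/2$. By Theorem 1(b), all $N$ routine steps are correct with probability at least $1-CN\tau^{-\kappa}$, which is at least $1/2$ in the stated range.

The fork context has $R=2/3$, and (3) gives $\Pi(0.4,0.4,0.2)=(\frac37,\frac37,\frac17)$. By Theorem 1(c), each fork is correct with probability at least $1/8$, for large $d$ and $\tau\ge C$. Given the trained weights, the steps are independent. Multiplying the probabilities completes the proof. ∎
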